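\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Stream}{\textsc{Stream}}
\newcommand{\Ladder}{\textsc{Ladder}}
\newcommand{\Teams}{\textsc{Teams}}
\newcommand{\RanLadder}{\textsc{RanLadder}}
\newcommand{\RanTeams}{\textsc{RanTeams}}

\title{Tight work bounds for fault-tolerant scheduling of non-preemptive jobs on a shared channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ synchronous machines, up to $f<m$ of which may crash, that must reliably perform jobs of known, arbitrary lengths. They communicate over a shared channel without collision detection, and the cost is work, the total number of available machine steps. Klonowski, Kowalski, Mirek and Wong left a gap between their bounds for non-preemptive jobs, and asked whether randomization helps for such jobs.
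We determine the optimal non-preemptive work up to a constant factor, for every set of jobs and all $m$ and $f$. Against an adaptive adversary the optimum is attained by a deterministic algorithm. Against a non-adaptive adversary the optimal expected work is attained by a Las Vegas algorithm that broadcasts one random seed. Neither algorithm knows $f$.
For $m$ jobs of length $m$ and $f=\lfloor m/2\rfloor$, the earlier bound $\cO(m^3)$ becomes $\Theta(m^2\log m/\log\log m)$ and $\Theta(m^2\log^*m)$, respectively.
The non-preemptive lower bound stated in the earlier paper turns out to be false. Forbidding preemption increases the optimal work by a factor of $\Theta(\log m/\log\log m)$ in the worst case against an adaptive adversary, and of $\Theta(\log^*m)$ for randomized algorithms against a non-adaptive one.
\end{abstract}

\section{Introduction}

We study how $m$ crash-prone machines can perform $n$ jobs of different lengths when their only means of communication is a multiple-access channel. Chlebus, Kowalski and Lingas~\cite{CKL} posed this problem for unit jobs, and Klonowski, Kowalski, Mirek and Wong~\cite{KKMW} extended it to arbitrary lengths.

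With preemption, a partly performed job can be continued by another machine. Without it, a crash destroys all the progress that the machine has made on its current job. An algorithm can protect a job by running it on several machines, but it must then decide how to divide the machines between long and short jobs. It must also learn which jobs have been finished, over a channel that delivers at most one message per round. Every machine that is still running pays one unit of work per round. We find the best possible work against two adversaries: one that chooses up to $f$ crashes during the execution (adaptive), and one that fixes them beforehand (non-adaptive).

\subsection{Previous and related results}

Performing unit jobs despite crashes is the \emph{Do-All} problem of Dwork, Halpern and Waarts~\cite{DHW}. The work measure comes from Kanellakis and Shvartsman~\cite{KS}, whose results for shared memory already show an overhead factor of $\log m/\log\log m$. Georgiou, Russell and Shvartsman~\cite{GRS} gave matching bounds that depend on $f$, for unit jobs and machines with a perfect load-balancing oracle. For $m$ unit jobs in message passing, Chlebus and Kowalski~\cite{CK} obtained expected work $\cO(m\log^*m)$ against a weakly adaptive adversary that leaves a constant fraction of the machines alive. Fischer and Gelles~\cite{FG} recently gave a nearly time-optimal algorithm for equal jobs in the congested clique, again with a constant fraction of survivors.

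On a channel without collision detection, $n$ unit jobs need work $\Theta(n+m\sqrt n+m\min\{f,n\})$ against an adaptive adversary~\cite{CKL}. Randomized algorithms against weaker adversaries appear in~\cite{CKL,KKM}.

The closest work, and to our knowledge the best for arbitrary lengths, is~\cite{KKMW}. Let $L$ be the total length of the jobs and $\alpha$ the largest length. With preemption, that paper gives work $L+\cO(m\sqrt L+m\min\{f,L\}+m\alpha)$, and expected work $\cO(L+m\sqrt L+m\alpha)$ against a non-adaptive adversary. Without preemption, its Theorem~3 gives the upper bound
\begin{equation}\label{eq:oldup}
L+\cO\Big(\frac Ln\,m\sqrt n+\alpha m\min\{f,n\}\Big),
\end{equation}
and its Lemma~5 states the lower bound
\begin{equation}\label{eq:oldlow}
L+\Omega\Big(\frac Ln\,m\sqrt n+\frac Ln\,m\min\{f,n\}+m\alpha\Big).
\end{equation}
The effect of randomization on non-preemptive jobs against a non-adaptive adversary is left open there.

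We borrow several ideas. Polling the machines of a common list, and giving the same jobs to a group of machines, are from~\cite{CKL}. Random reordering of that list is used in~\cite{CKL,KKM,KKMW}. The adversary that attacks the least covered jobs, and the analysis of an even assignment of equal jobs, follow~\cite{KS,GRS}. That random assignment can give a $\log^*$ overhead is known from~\cite{CK}. We also use Graham's list scheduling~\cite{Gra}. Our proofs do not rely on any result of~\cite{KKMW}.

\subsection{Our results}

Let $\alpha=\ell_1\ge\dots\ge\ell_n$ be the job lengths, and put $\sigma=\min\{m,\sqrt L\}$. Logarithms are binary, and $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to at most $1$. For integers $1\le j\le\min\{n,f\}$ define
\[
\lambda(j)=\frac{\log 2j}{\log\big(2\frac mf\log 2j\big)},\qquad
\gamma(j)=\log^*m-\log^*\frac mj .
\]
The cost of non-preemption is described by the two quantities
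\[
\Lambda=\alpha+\max_{1\le j\le\min\{n,f\}}\ell_j\lambda(j),\qquad
\Gamma=\alpha+\max_{1\le j\le\min\{n,f\}}\ell_j\gamma(j),
\]
where an empty maximum is $0$. The following results hold for reliable algorithms in the model of Section~\ref{sec:prelim}, for every job set and all $0\le f<m$. All hidden constants are absolute, and no algorithm knows $f$.

\paragraph{Non-preemptive jobs, adaptive adversary.}
Our main result is a deterministic algorithm \Teams\ with work
\[
L+\cO\big(m\sigma+m\min\{f,L\}+m\Lambda\big)
\]
(Theorem~\ref{thm:teams}). Up to a constant factor in the total work, no algorithm does better on any job set, even with randomization (Theorem~\ref{thm:lowad}).

\paragraph{Non-preemptive jobs, non-adaptive adversary.}
The Las Vegas algorithm \RanTeams\ has expected work $L+\cO(m\sigma+m\Gamma)$ (Theorem~\ref{thm:ran}). This is again optimal up to a constant factor on every job set (Theorem~\ref{thm:lowna}). The algorithm broadcasts one seed of $\cO(m\log^2m)$ bits, or of $\cO(\log(m+L))$ bits if exhaustive local search is allowed.

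\paragraph{Preemptive jobs.}
The same upper bounds hold with $\alpha$ in place of $\Lambda$ and $\Gamma$ (Theorems~\ref{thm:ladder} and~\ref{thm:ran}). Here the order of the total work is that of~\cite{KKMW}. The gain is that the overhead $m\sqrt L$ is capped at $m^2$, and that $L$ has coefficient $1$ in the randomized bound too.

\medskip
The main difficulty is to obtain a \emph{maximum} over $j$ in $\Lambda$ and $\Gamma$. Running an algorithm for equal jobs on one class of lengths after another would give a sum. We split the jobs by rank on a doubly logarithmic scale and run all groups at once, each at its own pace. The shares of machines given to the groups are summable, yet large enough to slow each group by only a constant factor.

\subsection{Paper structure}

Section~\ref{sec:prelim} gives the model and a scheduling frame common to all our algorithms. Sections~\ref{sec:pre} and~\ref{sec:non} treat preemptive and non-preemptive jobs against an adaptive adversary. Section~\ref{sec:ran} treats the non-adaptive adversary. Section~\ref{sec:comp} compares the bounds and gives a counterexample to~\eqref{eq:oldlow}, and Section~\ref{sec:concl} lists open questions.

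\section{Technical preliminaries}\label{sec:prelim}

We use the model of~\cite{KKMW} and spell out the conventions that the proofs need.

\subsection{Machines}

The machines have identifiers $1,\dots,m$, start together and run in synchronous rounds. In one round a machine can perform one unit of a job and also use the channel. It may halt at the end of a round. Local computation is free.

\subsection{Communication model}

If exactly one machine transmits in a round, then all running machines, including the sender, hear its message. Otherwise they all hear silence. The model does not bound the size of a message, although \Teams\ needs only one-bit messages.

\subsection{Adversarial model}

At most $f<m$ machines crash, and crashes are permanent. In each round the machines first choose their actions, then the crashes of that round occur, and then the survivors act. An \emph{adaptive} adversary sees the execution so far, including the actions just chosen, as does the strongly adaptive adversary of~\cite{CKL}. A \emph{non-adaptive} adversary fixes the crashing machines and their crash rounds in advance. The two are equally strong against a deterministic algorithm.

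\subsection{Complexity measure}

The \emph{work} of an execution is the sum, over all rounds, of the number of machines that have neither crashed nor halted. Idle machines are counted.

\subsection{Jobs and reliability}

All machines know the jobs and their lengths, which are positive integers. Jobs are independent, and they may be performed repeatedly and concurrently. An algorithm is \emph{reliable} if, in every execution in which some machine does not crash, all jobs are performed and every machine halts or crashes. A halted machine does not count as crashed.

\begin{fact}\label{fact:halt}
In a reliable algorithm no machine halts before all jobs have been performed.
\end{fact}
\begin{proof}
Otherwise crash all machines that are still running just after the first halt. Some job is then never performed.
\end{proof}

\subsection{Preemptive vs non-preemptive model}

A job of length $\ell$ is a chain of $\ell$ unit \emph{tasks}, to be performed one after another. With preemption, a job can be continued by any machine once its intermediate result has been broadcast. Our preemptive algorithms always make this broadcast, and the lower bounds do not assume it. So both the oblivious and the non-oblivious jobs of~\cite{KKMW} are covered.

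Without preemption, a job is performed only when one machine performs all its tasks in consecutive rounds. A machine may abandon a job, in which case its progress is lost.

\subsection{The scheduling frame}

Our algorithms share a frame that reduces the input to a small number of jobs. They differ in the procedure that completes these jobs, which we call the \emph{finisher}. We make no effort to optimize constants.

\paragraph{Polls.}
All running machines keep the same list of machines not known to have crashed, and the same set of \emph{unconfirmed} tasks. The \emph{volume} of a set of jobs is the number of its unconfirmed tasks. To perform a job means to perform these tasks in consecutive rounds. Only the preemptive finisher ever confirms part of a job.

A \emph{poll} of a listed machine $v$ is a round in which $v$ alone is told to transmit. Either $v$ \emph{answers}, or the poll is \emph{silent} and $v$ is removed from the list. Thus every running machine is listed, and an execution has at most $f$ silent polls. All decisions depend only on what has been heard, so the machines agree on the schedule and halt together.

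\paragraph{Procedure \Stream.}
The $M$ machines listed at the start of the procedure own its rounds cyclically. Before each round we go through the listed machines in order. Each one that has no job, or whose job is due to have ended, receives an unconfirmed job not yet handed out in this call. If there is none to give, the procedure ends and all running jobs are abandoned. Otherwise every machine performs its next task, and the owner of the round, if still listed, is polled. An answer confirms all jobs that the owner has finished by the end of that round.

\begin{lemma}\label{lem:stream}
Started on volume $V$, \Stream\ performs work at most $V$ and leaves volume at most $M(M+2\alpha)$.
\end{lemma}
\begin{proof}
No machine idles and no job is handed out twice, so the work is at most $V$. At the end all jobs have been handed out. Fix a machine $v$ and let $r$ be the round of its last answer, with $r=0$ if there is none. Since $v$ owns one of the next $M$ rounds, it receives no job starting after round $r+M$. Its unconfirmed jobs are therefore scheduled in disjoint intervals that end after round $r$ and start by round $r+M$. Their total volume is at most $M+2\alpha$.
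\end{proof}

\paragraph{Attempts and trials.}
An \emph{attempt} starts with $M\ge2^{26}$ listed machines and volume $V\ge1$. The values $M$ and $V$ stay fixed during the attempt. The machines are placed in \emph{positions} $1,\dots,M$ in a commonly known order. The deterministic algorithms use the order of identifiers, but their analysis holds for all orders. Let $g$ be the largest power of two not exceeding $\min\{M/2^{14},\sqrt V\}$. Then $1\le g\le\sigma$.

A \emph{trial} of \emph{width} $x$ for a sequence $X$ of tasks reserves the first $x$ positions that are not reserved and have not been polled in this attempt. In the next $|X|$ rounds every machine in these positions performs all of $X$. The trial then joins a first-in first-out queue. In every round in which the queue is nonempty, its first trial polls the next of its positions. At the first answer the trial \emph{succeeds} and $X$ is confirmed. After $x$ silent polls it \emph{fails}. In either case it leaves the queue and releases its positions.

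A round of an attempt without a poll is \emph{quiet}. A \emph{phase} is a set of trials opened together, and it lasts until all of them have ended. A phase whose trials have at most $\ell$ tasks each contains at most $\ell$ quiet rounds, because after $\ell$ rounds all its open trials are in the queue.

The attempt is \emph{aborted}, and all open trials are dropped, as soon as it has had more than $M/128$ silent polls. The trial making this last poll counts as dropped. Hence
\begin{equation}\label{eq:width}
\text{the failed trials of an attempt have total width at most } M/128 .
\end{equation}

An attempt begins with \emph{thinning}. For $b=g,g/2,\dots,1$, consider the unconfirmed jobs not yet set aside, and let $V_b$ be their volume. Set aside the $b$ largest, or all of them if there are fewer. Distribute the rest among $b$ bundles, always adding a job to a bundle of least volume. Run a phase with one trial of width $\lfloor M/2b\rfloor$ for each nonempty bundle.

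The jobs set aside then go to the finisher. It keeps at least one trial open until they are all confirmed, and then stops. We call it \emph{admissible} if it never needs more than $M/2$ reserved positions at a time and has at most $4g$ successful trials.

\begin{lemma}\label{lem:attempt}
With an admissible finisher, an attempt has at most $6g$ answers and at most $M/16$ polls, every trial finds its positions, and the attempt ends. Thinning sets aside fewer than $2g$ jobs and, unless aborted, confirms all the others. Its quiet rounds cost work $\cO(V+M\sigma)$.
\end{lemma}
\begin{proof}
Thinning sets aside fewer than $2g$ jobs, opens fewer than $2g$ trials, and reserves at most $M/2$ positions at a time. So the attempt has at most $6g$ answers and at most $6g+M/128+1\le M/16$ polls. Enough unpolled positions are therefore always available. Every completed trial makes a poll, so the attempt ends.

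In step $b$ each bundled job has volume at most $V_b/b$, so each bundle has volume at most $2V_b/b$. The width is at least $M/4b$, and by~\eqref{eq:width} at most $b/32$ bundles fail. Thus $V_{b/2}\le V_b/16$, and no bundle fails when $b=1$. The number of quiet rounds is at most $\sum_b2V_b/b\le3V/g$.

If $M/2^{14}\le\sqrt V$, then $MV/g=\cO(V)$. Otherwise $\sqrt V\le\sigma$ and $MV/g\le2M\sqrt V\le2M\sigma$.
\end{proof}

\paragraph{The frame.}
The frame repeats the following \emph{epoch}.
\begin{enumerate}
\item If the volume exceeds the square of the number of listed machines, run \Stream.
\item If the volume is $0$, halt. If fewer than $2^{26}$ machines are listed, every machine performs all unconfirmed jobs and halts.
\item Run an attempt. If it is not aborted, halt.
\end{enumerate}
For attempt $e=1,2,\dots$, let $M_e$ be its value of $M$. Let $P_e$ be the work in its polling rounds, and $Q_e$ the work in the quiet rounds of its finisher.

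\begin{lemma}\label{lem:frame}
With an admissible finisher the frame is reliable, $M_e\le(127/128)^{e-1}m$, and the work is at most
\[
L+\cO(m\sigma+m\alpha)+\sum_e(P_e+Q_e).
\]
Moreover, $\sum_eP_e\le mf+\cO(m\sigma)$.
\end{lemma}
\begin{proof}
Let epoch $e$ start with $N_e\ge M_e$ listed machines. An aborted attempt removes more than a $1/128$ fraction of the list. So $N_e\le(127/128)^{e-1}m$, the frame ends, and $\sum_eN_e=\cO(m)$. A task is confirmed only by a machine that has performed it, which gives reliability.

Let $V_e$ and $V'_e$ be the volumes before and after step~1. We claim that $V'_e\le N_e(\sigma+2\alpha)$. If \Stream\ is run, then $N_e\le\sigma$ and Lemma~\ref{lem:stream} applies. If not, then $\sqrt{V_e}\le\min\{N_e,\sigma\}$ and $V'_e=V_e\le N_e\sigma$.

Step~1 costs at most $(V_e-V'_e)+V'_e$, and the differences $V_e-V'_e$ add up to at most $L$. Step~2 costs $\cO(V'_e)$. The quiet rounds of thinning cost $\cO(V'_e+N_e\sigma)$. Summing over the epochs gives the bound on work.

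Finally, the answered polls of attempt $e$ cost at most $6\sigma M_e$, and all silent polls together cost at most $mf$.
\end{proof}

We add one \emph{cut-off rule}. If $L<m$ and the frame is still running after $L$ rounds, every machine performs all jobs from the beginning and halts. The next fact lets us ignore this rule in the analysis.

\begin{fact}\label{fact:cut}
The cut-off rule preserves any bound $L+\cO(m\sigma+Y)$, with $Y\ge0$, on work or expected work. It also allows a term $mf$ in $Y$ to be replaced by $m\min\{f,L\}$.
\end{fact}
\begin{proof}
The rule at most doubles the work, since every machine that applies it has already run for $L$ rounds. It applies only when $L<m\le m\sigma$, so the doubling is absorbed. If $f>L$, then $L<m$ and the rule limits the work to $2mL$.
\end{proof}

\section{Preemptive model}\label{sec:pre}

We first record lower bounds that hold with or without preemption, and then give the preemptive finisher.

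\subsection{Lower bound}

\begin{lemma}[\cite{CKL}, Lemma 2 and Theorem 2]\label{lem:ckl}
Consider a reliable, possibly randomized, algorithm for $t$ unit jobs and $m$ machines on a channel without collision detection. It performs work $\Omega(t+m\sqrt t)$ when there are no crashes. For $0\le f<m$, an adaptive adversary with $f$ crashes can force work $\Omega(t+m\sqrt t+m\min\{f,t\})$.
\end{lemma}

The following consequence is derived as in~\cite{KKMW}.

\begin{lemma}\label{lem:basic}
On every job set, with or without preemption, a reliable algorithm performs work $\Omega(L+m\sqrt L+m\alpha)$ when there are no crashes. An adaptive adversary can also force work $\Omega(m\min\{f,L\})$.
\end{lemma}
\begin{proof}
Regard the tasks as $L$ unit jobs and apply Lemma~\ref{lem:ckl}. The longest job takes at least $\alpha$ rounds, so Fact~\ref{fact:halt} gives the term $m\alpha$.
\end{proof}

\subsection{Algorithm \Ladder}

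Algorithm \Ladder\ is the frame with the following finisher. Put $U=2g$ and $x_0=\lfloor M/4U\rfloor\ge M/8U$. Each job runs its own trials one after another, concurrently with the other jobs, and starts at level $0$. A trial at level $k$ has width $8^kx_0$. It covers the next $\lceil\alpha/8^k\rceil$ unconfirmed tasks of the job, or all of them if fewer remain. An answer carries the intermediate result. After $2^k$ failed trials at level $k$, the job moves to level $k+1$.

\begin{theorem}\label{thm:ladder}
\Ladder\ is reliable for preemptive jobs. Against an adaptive adversary it performs work $L+\cO(m\sigma+m\min\{f,L\}+m\alpha)$.
\end{theorem}
\begin{proof}
Let $u_k$ jobs reach level $k$ in a given attempt. We have $u_0\le U$. A job reaching level $k+1$ has failed trials of total width at least $16^kx_0$, so~\eqref{eq:width} gives $u_{k+1}\le U/16^{k+1}$. Hence $\sum_k8^ku_k\le2U$. At most $2Ux_0\le M/2$ positions are thus reserved at a time. A job has at most $8^k$ successes at level $k$, so there are at most $2U=4g$ successes in all. The finisher is admissible.

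Take a job with an open trial in the last round of the finisher. In every quiet round of the finisher, a trial of this job is performing its tasks. Its successful trials and its dropped trial, if any, cover at most $\alpha$ tasks in total. The lengths of its failed trials add up to at most
\[
\sum_{k:\,16^k\le U}2^k\Big(\frac{\alpha}{8^k}+1\Big)\le2\alpha+2U .
\]
So $Q_e=\cO(M_e(\alpha+\sigma))$. Now apply Lemma~\ref{lem:frame} and Fact~\ref{fact:cut}.
\end{proof}

\section{Non-preemptive model}\label{sec:non}

We now show that without preemption the term $m\alpha$ becomes $m\Lambda$.

\subsection{Lower bound}

Fix $j\le\min\{n,f\}$, call the $j$ longest jobs \emph{long}, and divide time into \emph{blocks} of $\ell_j$ rounds. A machine \emph{covers} a job in a block if it chooses a task of that job in the first round of the block. It covers at most one job per block.

\begin{fact}\label{fact:cover}
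A machine that completes a long job during a block covers it in that block.
\end{fact}
\begin{proof}
The job occupies at least $\ell_j$ consecutive rounds, the last of which lies in the block. These rounds include the first round of the block.
\end{proof}

\begin{theorem}\label{thm:lowad}
For every set of non-preemptive jobs and $0\le f<m$, an adaptive adversary can force any reliable, possibly randomized, algorithm to perform work
\[
\Omega\big(L+m\sqrt L+m\min\{f,L\}+m\Lambda\big).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}, it suffices to force work $\Omega(m\ell_j\lambda(j))$ when $\lambda(j)\ge4$. Put
\[
\rho=m/f,\qquad y=\log2j,\qquad t=\lfloor\lambda(j)/4\rfloor,\qquad q=\lceil2t\rho\rceil .
\]
Since $4\le\lambda(j)\le y$, we have $q\le2\rho y$ and $q^t\le2^{y/4}\le j$.

Let $J_0$ consist of $q^t$ long jobs. In the first round of block $i=1,\dots,t$, the adversary lets $J_i$ consist of the $q^{t-i}$ jobs of $J_{i-1}$ covered by the fewest machines. It crashes all machines covering these jobs. There are at most $m/q$ of them, so the adversary uses at most $tm/q\le f/2$ crashes in all.

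By Fact~\ref{fact:cover}, the job in $J_t$ is not performed in the first $t$ blocks. By Fact~\ref{fact:halt}, at least $m/2$ machines run throughout them. The work is at least $mt\ell_j/2\ge m\ell_j\lambda(j)/16$.
\end{proof}

\subsection{Algorithm \Teams}

Algorithm \Teams\ is the frame with the following finisher.
\begin{enumerate}
\item Run a phase with one trial of width $1$ for each job.
\item Give the $u$ remaining jobs ranks $1,\dots,u$ in order of non-increasing length. The job of rank $j$ has \emph{type}
\[
k(j)=\big\lfloor\log\log\big(2\min\{j,M/j\}\big)\big\rfloor .
\]
The jobs of one type with ranks at most $\sqrt M$ form a \emph{low group}. Those of one type with larger ranks form a \emph{high group}. A group of type $k$ has \emph{quota} $p=2^{-k/2}M/16$.
\item All groups proceed concurrently, each running phases one after another until its jobs are confirmed. If a group with quota $p$ has $w$ unconfirmed jobs, its next phase has one trial of width $\lfloor p/w\rfloor$ for each of them.
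\end{enumerate}
Every trial consists of whole jobs, so the algorithm is non-preemptive. Each job left after step~1 accounts for a silent poll. Therefore $u\le\min\{n,f\}$, and also $u<2g\le M/2^{13}$.

\begin{lemma}\label{lem:groups}
Let a group have type $k$, quota $p$, $N\ge1$ jobs and smallest rank $a$. Its jobs have length at most $\ell_a$, and
\begin{enumerate}
\item[(i)] $2^k\le\log2a$ and $2^k\le\log(2M/a)$;
\item[(ii)] $N\le2a^2$;
\item[(iii)] $p/N\ge(M/a)^{1/4}\ge8$.
\end{enumerate}
The finisher of \Teams\ is admissible.
\end{lemma}
\begin{proof}
The $a$th longest job of any subset has length at most $\ell_a$. Part~(i) follows from $k=k(a)$.

Let $b\ge N$ be the largest rank in the group. For a low group, $\log2b<2^{k+1}\le2\log2a$, so $b<2a^2$. For a high group, $N\le M<a^2$. This proves~(ii).

Put $y=\sqrt M$ for a low group and $y=M/b$ for a high group. In both cases $y\ge2^{13}$, $N\le M/y$ and $2^k\le\log2y$. We also have $M/a\le2y^2$. This is clear for a low group, and for a high group it follows from $\log(2M/a)<2^{k+1}\le2\log2y$. Since $y/\log2y\ge2^{13}/14>256\sqrt2$,
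\[
\frac pN\ge\frac{y}{16\sqrt{\log2y}}\ge(2y^2)^{1/4}\ge(M/a)^{1/4}\ge2^{13/4}.
\]
This proves~(iii), and shows that all widths are positive.

There are at most two groups of each type, so the quotas add up to at most $(M/8)\sum_{k\ge0}2^{-k/2}<M/2$. Step~1 reserves fewer than $2g$ positions. Each of the fewer than $2g$ jobs has at most one successful trial.
\end{proof}

For a fixed group, let $w_i$ be the number of its unconfirmed jobs at the start of its $i$th phase. Thus $w_1=N$. If phase $i+1$ starts, then phase $i$ had exactly $w_{i+1}$ failed trials, and their total width $s_i$ satisfies
\begin{equation}\label{eq:step}
s_i=w_{i+1}\lfloor p/w_i\rfloor\ge\frac p2\cdot\frac{w_{i+1}}{w_i}.
\end{equation}

\begin{lemma}\label{lem:phases}
A group with smallest rank $a$ starts at most $1+200\lambda(a)$ phases.
\end{lemma}
\begin{proof}
Put $\rho=m/f$, $y=\log2a$ and $z=2\rho y$, so that $\lambda(a)=y/\log z$. Suppose that phase $t+1$ starts, where $t\ge1$. Before the attempt $m-M$ crashes were detected, so
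\[
s_1+\dots+s_t\le f-(m-M)\le M/\rho .
\]
Lemma~\ref{lem:groups} gives $p\ge M/(16\sqrt y)$ and $N\le2^{2y}$. By~\eqref{eq:step} and the inequality of arithmetic and geometric means,
\[
1\le w_{t+1}\le N\prod_{i=1}^t\frac{2s_i}{p}\le2^{2y}\Big(\frac{32\sqrt y}{\rho t}\Big)^t .
\]
Hence $t\log\big(\rho t/(32\sqrt y)\big)\le2y$.

Assume that $t\ge200y/\log z$. Using $\rho\sqrt y\ge\sqrt z/2$ and $\log z\le3z^{1/4}$, we get
\[
\frac{\rho t}{32\sqrt y}\ge\frac{3\sqrt z}{\log z}\ge z^{1/4}.
\]
Then $t\log\big(\rho t/(32\sqrt y)\big)\ge50y$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:teams}
\Teams\ is deterministic and reliable. For every set of non-preemptive jobs and $0\le f<m$, its work against an adaptive adversary is
\[
L+\cO\big(m\sigma+m\min\{f,L\}+m\Lambda\big).
\]
\end{theorem}
\begin{proof}
Step~1 of the finisher has at most $\alpha$ quiet rounds. For step~3, take a group that is still active in the last round, and let $a$ be its smallest rank. Its phases cover all of step~3, and each contains at most $\ell_a$ quiet rounds. By Lemma~\ref{lem:phases}, the finisher has at most $\alpha+\ell_a(1+200\lambda(a))=\cO(\Lambda)$ quiet rounds. So $Q_e=\cO(M_e\Lambda)$, and Lemma~\ref{lem:frame} and Fact~\ref{fact:cut} complete the proof.
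\end{proof}

Since $\sigma\le\sqrt L$, Theorems~\ref{thm:lowad} and~\ref{thm:teams} match.

\begin{corollary}
For every set of non-preemptive jobs, the optimal work against an adaptive adversary is $\Theta(L+m\sqrt L+m\min\{f,L\}+m\Lambda)$, with or without randomization.
\end{corollary}

\section{Randomized solutions}\label{sec:ran}

In this section the adversary is non-adaptive. The term $m\min\{f,L\}$ then disappears, and $\Gamma$ takes the place of $\Lambda$.

\subsection{Lower bound}

\begin{theorem}\label{thm:lowna}
For every set of non-preemptive jobs, $0\le f<m$, and every reliable randomized algorithm, some fixed pattern of at most $f$ crashes causes expected work $\Omega(L+m\sqrt L+m\Gamma)$.
\end{theorem}
\begin{proof}
Fix $j\le\min\{n,f\}$ and use the long jobs and blocks of Section~\ref{sec:non}. Let $x_1=16m/j$ and $x_{i+1}=2^{2^{x_i}}$. Let $t$ be the largest positive integer with $x_{t+1}\le m/16$, or $0$ if there is none. Then $m<16x_{t+2}\le2^{x_{t+2}}$, so
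\[
\log^*m\le1+2(t+1)+\log^*x_1\le2t+7+\log^*(m/j).
\]
Thus $\ell_j\gamma(j)\le2t\ell_j+7\alpha$. By Lemma~\ref{lem:basic}, it suffices to force expected work $\Omega(mt\ell_j)$ when $t\ge1$.

Draw a crash pattern in advance: in the first round of block $i\le t$, each surviving machine crashes independently with probability $1/x_i$. The expected number of crashes is at most $2m/x_1=j/8$. So with probability at least $3/4$ there are at most $j/2$ crashes.

Suppose that at least $m/x_i$ long jobs are unperformed at the start of block $i$. This holds for $i=1$. Condition on the execution so far and on the actions chosen for the first round of the block, which are independent of that round's crashes. At least $m/(2x_i)$ of these jobs are covered by at most $2x_i$ machines each.

Let $X$ count the jobs among them all of whose covering machines crash in that round. Different jobs are covered by disjoint sets of machines, so $X$ is a sum of independent indicators. Since $x_i\ge16$, its mean satisfies
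\[
\mu\ge\frac{m}{2x_i}\,x_i^{-2x_i}\ge\frac{2m}{x_{i+1}} .
\]
By Chebyshev's inequality, $\Pr[X<m/x_{i+1}]\le4/\mu\le2x_{i+1}/m$. By Fact~\ref{fact:cover}, the jobs counted by $X$ are still unperformed after the block.

These failure probabilities add up to at most $4x_{t+1}/m\le1/4$. So with probability at least $1/2$ there are at most $j/2\le m/2$ crashes and some job is unperformed after $t$ blocks. By Fact~\ref{fact:halt}, the work is then at least $mt\ell_j/2$.

Replace every pattern with more than $j/2$ crashes by the empty pattern. All patterns are now legal and the expected work is at least $mt\ell_j/4$. Some fixed pattern causes at least this much.
\end{proof}

\subsection{Algorithms \RanTeams\ and \RanLadder}

By Lemma~\ref{lem:frame}, the frame makes $\cO(\log m)$ attempts. A \emph{seed} consists of one independent, uniformly random permutation of $\{1,\dots,m\}$ for each possible attempt. Algorithm \RanTeams\ runs as follows.
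\begin{enumerate}
\item Each machine draws a seed. In each round, until a seed is heard or $L$ rounds have passed, it transmits its seed independently with probability $1/m$.
\item If no seed was heard, every machine performs all jobs and halts.
\item Otherwise the machines run \Teams. In attempt $e$ they order the listed machines by the $e$th permutation of the seed that was heard.
\end{enumerate}
Algorithm \RanLadder\ does the same with \Ladder. Both are reliable for all outcomes of the random choices.

Fix the crash pattern, and let $\nu(r)$ be the number of machines alive after the crashes of round $r$. This is the work of round $r$ as long as the algorithm runs.

In the next two lemmas we fix an attempt $e$, write $M=M_e$, and condition on its starting round and on the permutations of the earlier attempts. Its own order is still uniform. No position is polled twice, and the next position to be polled is determined by the outcomes of earlier polls. So, given the identities of the machines polled so far (the \emph{past}), the next one is uniform among those of the $M$ machines not yet polled in this attempt. Equivalently, the polled machines form a prefix of a uniformly random ordering.

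\begin{lemma}\label{lem:ranpoll}
In both algorithms, $\E P_e=\cO(M\sigma)$.
\end{lemma}
\begin{proof}
There are at most $M$ polls, so those in rounds with $\nu(r)\le12g$ cost at most $12gM$. Consider a poll in a round with $\nu(r)>12g$. A live machine that was polled earlier has answered, and there are at most $6g$ answers. Given the past, this poll is therefore answered with probability at least $(\nu(r)-6g)/M\ge\nu(r)/(2M)$. The expected cost of all such polls is at most $2M$ times the expected number of answers, hence at most $12gM$.
\end{proof}

\begin{lemma}\label{lem:ranquiet}
In \RanTeams, $\E Q_e=\cO\big(M\Gamma+M\alpha\log(m/M)\big)$.
\end{lemma}
\begin{proof}
For $h\ge1$, let $R_h$ count the quiet rounds $r$ of step~3 of the finisher with $\nu(r)>2^{-h}M$. Then
\begin{equation}\label{eq:layers}
Q_e\le M\alpha+\sum_{h\ge1}2^{1-h}MR_h .
\end{equation}
Fix $h$ and put $\delta=2^{-h}$. We may assume that $\nu(r)>\delta M$ in the first round of the attempt, since otherwise $R_h=0$. Let $A$ be the set of machines that are alive in every round with $\nu(r)>\delta M$. This set is fixed by the crash pattern, and $|A|>\delta M$.

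Call a round of the attempt \emph{early} if $\nu(r)>\delta M$ and, at its start, at least half of $A$ has not been polled in the attempt. The early rounds form an initial segment. Given the past, a poll in an early round is answered with probability at least $\delta/2$.

Let $F$ be the event that more than half of $A$ is polled in the attempt. The polled machines lie among the first $M/16$ of a random ordering. A union bound over subsets of $A$ gives
\[
\Pr[F]\le2^{|A|}16^{-|A|/2}\le2^{-\delta M}.
\]
On $F$ we use $R_h=\cO(\alpha\log M)$, which follows from Lemma~\ref{lem:phases} and $\lambda(a)\le\log2a$. Outside $F$, all rounds counted by $R_h$ are early. Then $R_h$ is at most the maximum, over the groups, of $\ell_a\tau$. Here $a$ is the smallest rank of the group, and $\tau$ is the number of its phases that start in an early round.

To bound this maximum, condition on the past at the start of step~3, which determines the groups. Fix a group of type $k$ and quota $p$, and put
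\[
z_i=p/w_i,\qquad Z=64\Big(\frac{m}{\delta M}\Big)^2 .
\]
The sequence $z_i$ is non-decreasing and at most $m$, and $z_1\ge(M/a)^{1/4}\ge8$. Every phase $i<\tau$ is completed within the early rounds. Call such a phase \emph{small} if $z_i<Z$. Otherwise call it \emph{good} if $z_{i+1}\ge z_i2^{\sqrt{z_i}}$, and \emph{bad} if not. We count the three kinds separately.

\smallskip\noindent\emph{Case 1: small phases.}
If there is one, then $M/a\le z_1^4<Z^4$, and Lemma~\ref{lem:groups}(i) gives $2^k\le\log(2Z^4)$. At most $\log Z$ small phases have $w_{i+1}\le w_i/2$. Each of the others has $s_i\ge p/4$ by~\eqref{eq:step}. By~\eqref{eq:width}, there are at most $M/(32p)\le2^{k/2}$ of those. So there are $\cO(\log Z)$ small phases.

\smallskip\noindent\emph{Case 2: good phases.}
For $z\ge16$ we have $2^{\sqrt z}\ge z$. One good phase thus raises a value $z$ to at least $z^2$, and a second raises it to at least $2^z$. Now let $z$ be the value at the first good phase. Then $z\ge\max\{Z,z_1\}$, so
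\[
\frac ma=\frac mM\cdot\frac Ma\le z^5\le2^z .
\]
If there are $2s$ good phases, then $\log^*m\ge\log^*z+s\ge\log^*(m/a)-1+s$. So there are at most $2\gamma(a)+3$ good phases.

\smallskip\noindent\emph{Case 3: bad phases.}
Condition on the past at the start of a phase $i\le\tau$ with $z_i\ge Z$. Let $Y$ count its trials that make all their $\lfloor z_i\rfloor\ge z_i/2$ polls in early rounds and get no answer. Since $\delta\sqrt{z_i}\ge8$,
\[
\E Y\le w_i(1-\delta/2)^{z_i/2}\le w_ie^{-\delta z_i/4}\le w_i4^{-\sqrt{z_i}} .
\]
If the phase is bad, then $Y=w_{i+1}>w_i2^{-\sqrt{z_i}}$. By Markov's inequality this has probability at most $2^{-\sqrt{z_i}}\le1/z_i$.

Let $B$ be the number of bad phases, which is bounded by Lemma~\ref{lem:phases}. A good phase at least doubles $z_i$, so the sum of $1/z_i$ over the good phases is at most $2/z_1$. Adding the bad phases and phase $\tau$, we obtain
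\[
\E B\le\E\sum_{i\le\tau:\ z_i\ge Z}\frac1{z_i}\le\frac{3+\E B}{z_1}.
\]
Hence $\E B\le4/z_1\le4\cdot2^{-(2^k-1)/4}$, by parts (i) and (iii) of Lemma~\ref{lem:groups}. There are at most two groups of each type, so the expected number of bad phases in \emph{all} groups together is $\cO(1)$.

\smallskip
By the three cases, the maximum of $\ell_a\tau$ is at most $\cO(\Gamma+\alpha\log Z)$ plus $\alpha$ times the total number of bad phases. Therefore
\[
\E R_h=\cO\big(\Gamma+\alpha h+\alpha\log(m/M)+2^{-\delta M}\alpha\log M\big).
\]
Substitute this into~\eqref{eq:layers}. The sum of $x2^{-x}$ over $x=M/2,M/4,\dots$ is $\cO(1)$, so the last term contributes $\cO(\alpha\log M)=\cO(M\alpha)$. The lemma follows.
\end{proof}

\begin{theorem}\label{thm:ran}
For every job set and $0\le f<m$, against a non-adaptive adversary, \RanTeams\ has expected work $L+\cO(m\sigma+m\Gamma)$ without preemption, and \RanLadder\ has expected work $L+\cO(m\sigma+m\alpha)$ with preemption.
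\end{theorem}
\begin{proof}
If step~1 reaches round $r$, a seed is heard in that round with probability
\[
\frac{\nu(r)}m\Big(1-\frac1m\Big)^{\nu(r)-1}\ge\frac{\nu(r)}{3m}.
\]
The round costs $\nu(r)$ and at most one seed is heard, so step~1 has expected work at most $3m$. Step~2, if it is used, costs no more than step~1 did. The seed that is heard is uniform and independent of the round in which it is heard.

For step~3 we apply Lemma~\ref{lem:frame} and Fact~\ref{fact:cut}. Lemma~\ref{lem:ranpoll} gives $\E\sum_eP_e=\cO(m\sigma)$. For \RanLadder, the proof of Theorem~\ref{thm:ladder} gives $\sum_eQ_e=\cO(m\alpha+m\sigma)$. For \RanTeams, we have
\[
\sum_eM_e\big(1+\log(m/M_e)\big)=\cO\Big(\sum_e\sqrt{mM_e}\Big)=\cO(m),
\]
so Lemma~\ref{lem:ranquiet} gives $\E\sum_eQ_e=\cO(m\Gamma)$.
\end{proof}

\begin{corollary}
For every set of non-preemptive jobs, the optimal expected work against a non-adaptive adversary is $\Theta(L+m\sqrt L+m\Gamma)$.
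\end{corollary}

\paragraph{Short seeds.}
A seed has $\cO(m\log^2m)$ bits. Newman's sampling argument~\cite{New} shortens it. We have $\ell_j\lambda(j)\le j\ell_j\le L$, so Theorems~\ref{thm:ladder} and~\ref{thm:teams} bound the work of step~3, and hence its duration, by an integer $T=\cO(mL)$ for all seeds and crash patterns. Counting rounds from the start of step~3, only $(T+1)^m$ patterns need to be distinguished.

Sample a table of $K=\lceil T^2m\ln(T+1)\rceil$ seeds. For one pattern, Hoeffding's inequality shows that the average work over the table exceeds its expectation by more than $1$ with probability at most $\exp(-2K/T^2)<(T+1)^{-m}$. So some table is good for all patterns. Every machine can find the first such table by exhaustive search, and then transmit a random index of $\cO(\log(m+L))$ bits in place of a seed.

\section{Comparison}\label{sec:comp}

\paragraph{The earlier upper bound.}
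For $f\ge1$ we have
\[
\sigma\le\frac Ln\sqrt n,\qquad\min\{f,L\}\le\alpha\min\{f,n\},\qquad\Lambda\le2\alpha\min\{f,n\},
\]
the last because $\lambda(j)\le\log2j\le j$. So for $f\ge1$ the overhead in Theorem~\ref{thm:teams} is never of larger order than that in~\eqref{eq:oldup}. For $f=0$ our overhead is $\cO(m\sigma+m\alpha)$, and work $m\alpha$ is unavoidable.

The improvement can be polynomial. For $n=m$ jobs of length $m$ and $f=\lfloor m/2\rfloor$, bound~\eqref{eq:oldup} is $\cO(m^3)$, while the optimal work is as follows.
\begin{center}
\begin{tabular}{l|c|c}
 & adaptive & non-adaptive, randomized\\ \hline
preemptive & $\Theta(m^2)$ & $\Theta(m^2)$\\
non-preemptive & $\Theta(m^2\log m/\log\log m)$ & $\Theta(m^2\log^*m)$
\end{tabular}
\end{center}
In particular, randomization does help for non-preemptive jobs against a non-adaptive adversary, which answers the question in~\cite{KKMW}.

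\paragraph{The earlier lower bounds.}
On the same input~\eqref{eq:oldlow} would give $\Omega(m^3)$, in contradiction with Theorem~\ref{thm:teams}. There is also a direct counterexample. Let machine $i$ perform job $i$, and then poll all machines. If all answer, they halt. Otherwise every machine performs all jobs and halts. This algorithm is reliable and has work $2m^2$ when there are no crashes, whereas Lemmas~4 and~5 of~\cite{KKMW} assert $\Omega(m^{5/2})$. The argument there takes consecutive transmissions to be $L/n$ rounds apart, which the model does not require.

Run on $m^4$ unit jobs divided equally, the same algorithm has work $L+m^2$ without crashes, while $m\sqrt L=m^3$. So the preemptive lower bound of~\cite{KKMW} holds for the total work, as in Lemma~\ref{lem:basic}, but not in the additive form $L+\Omega(m\sqrt L)$. This is why Theorem~\ref{thm:ladder} can have a smaller overhead.

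\paragraph{The cost of forbidding preemption.}
Our matching bounds determine how far apart the two models can be.

\begin{corollary}
As $m\to\infty$, the largest ratio of optimal non-preemptive work to optimal preemptive work, over all job sets and $f<m$, is $\Theta(\log m/\log\log m)$ against an adaptive adversary. It is $\Theta(\log^*m)$ for randomized algorithms against a non-adaptive adversary. The first ratio is $\cO(1/\varepsilon)$ whenever $f\le m^{1-\varepsilon}$ with $0<\varepsilon\le1$, and the second is $\cO(1)$ whenever $\min\{n,f\}\le m/\log m$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:basic} and Theorems~\ref{thm:teams} and~\ref{thm:ran}, the ratios are $\cO(\Lambda/\alpha)$ and $\cO(\Gamma/\alpha)$. We always have $\lambda(j)=\cO(\log m/\log\log m)$ and $\gamma(j)\le\log^*m$, and the table shows that both orders are attained. If $f\le m^{1-\varepsilon}$, then $\lambda(j)\le(1+\log m)/(1+\varepsilon\log m)\le1/\varepsilon$. If $j\le m/\log m$, then $\gamma(j)\le1$.
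\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined, up to a constant factor, the work needed to perform any given set of non-preemptive jobs reliably on a channel without collision detection, against adaptive and non-adaptive adversaries. In both cases the only effect of forbidding preemption is to replace the longest job length $\alpha$ by a weighted maximum of the sorted lengths, $\Lambda$ or $\Gamma$.

Our optimality statements concern the total work. The upper bounds have coefficient $1$ on $L$, but we do not determine the smallest additive overhead when $L$ dominates. It also remains to find a randomized algorithm with the same work that has both short messages and efficient local computation, and to treat arbitrary lengths against the intermediate adversaries of~\cite{KKM}.

\end{document}
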